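# Strictly Distributed Adaptive Optimization with Parameter Dithers: Optimal Regret on Smooth Convex Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—A plant with unknown parameters must be probed before it can be optimized, and probing costs performance. This paper determines the order of that cost for networks. We consider $N$ nodes of bounded degree with compact convex input sets, link states that are linear in unknown parameters, and noise dominated by white Gaussian noise in the convex order. The total link cost is smooth, and is convex in the inputs for all parameters in a known neighborhood of the true ones. Strong convexity is not assumed. Given a fixed list of exciting inputs, we construct an algorithm that uses one exchange between neighbors per measurement and has expected regret at most $C_0N\sqrt T$ after $T$ measurements. The constant $C_0$ depends only on local quantities, and no centralized algorithm has a better worst-case order. The algorithm replays earlier inputs to obtain unbiased estimates, and dithers the parameter instead of the input. Its analysis rests on a separation theorem: for any cost that is smooth in the state, convex or not, $O(T^{1/3})$ solutions of the known-parameter problem yield $O(\sqrt T)$ regret. An oracle lower bound shows that this theorem needs smoothness in the state.**

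***Index Terms*—Adaptive optimization, identification, parameter dither, distributed algorithm, regret, convex order**

## I. Introduction

Power grids, communication networks and process plants are operated by optimizing models whose parameters are only roughly known. When the parameters are learned from the running plant, the inputs that produce the data also determine the performance. Xie, Liang, Wang, Yin and Chen [1] formulated this problem for a known cost $f(u,x)$ and a plant $x=\phi^\top(u)\theta$. They observed that an input which settles at the optimum stops identifying $\theta$, and they restored identifiability by adding a random dither to a gradient recursion. Their scheme is strictly distributed when costs and states are attached to the nodes and links of a network.

That work leaves the price of the conflict open. With noisy measurements its analysis requires strong convexity. The plant receives the dithered input, so the *regret*, meaning the accumulated excess cost of the applied inputs, grows linearly. Shrinking the dither is not an evident remedy. A dither of magnitude $\delta$ costs about $\delta^2$ per step and guarantees a parameter error of about $1/(\delta\sqrt T)$. Without strong convexity the loss can be linear in that error, and this reasoning leads only to regret $T^{2/3}$. We ask whether $\sqrt T$ per node is attainable by local computation, however large the network is.

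Existing methods give parts of the answer. Optimistic algorithms attain $\sqrt T$ regret up to logarithms for linear costs [2], and have been extended to known costs of vector outputs [3]. Bounds in terms of the sum of local dimensions appear in [4]. Optimism, however, minimizes jointly over inputs and plausible parameters, which is generally a nonconvex problem even for convex costs. The polynomial-time methods of [5], [6] treat linear plants with convex, possibly nonsmooth, costs. They are centralized, and their bounds grow faster than linearly in the dimension. Among distributed schemes, [11] learns the parameter from a separate problem, and the model-free bounds of [12] deteriorate with the total dimension.

Perturbing the estimate, as in Thompson sampling, requires only a solver for the known-parameter problem. For a scalar output, a linear cost and $s$ parameters, it has regret of order $s^{3/2}\sqrt T$ up to logarithms [7]. The bias of least squares (LS) under feedback obstructs improvement [8], except on special input sets [9]. Gopalan [10] recently obtained $O(s\sqrt T)$ on arbitrary compact sets with one linear optimization per step. This is the closest precedent for our separation theorem, and we claim nothing new in that scalar linear case. We know of no earlier strictly distributed algorithm with size-independent $\sqrt T$ regret per node in the absence of strong convexity.

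Our method replaces optimism by unbiasedness, which each link can secure on its own. The proof borrows the perturbed-leader potential of [13], [14]. Letting a perturbation stand in for future noise is related to random playout [15]. Sparse forced experiments were used in [16], and the determinant inequality we use goes back to [17].

For compact input sets, Gaussian-dominated noise and a given list of exciting inputs, we prove the following.

1) If the cost has a Lipschitz gradient in the state, then $O(T^{1/3})$ calls to a known-parameter solver give expected regret $O(\sqrt T)$. The leading constant is linear in the number of parameters and in the cost of the exciting list (Theorem 3.2).
2) On smooth convex networks of bounded degree, a strictly distributed algorithm has expected regret at most $C_0N\sqrt T$ for all $N$ and $T$ (Theorem 4.1). This order is optimal on every such graph without isolated nodes (Theorem 5.1).
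3) On an explicit class with $N$ parameters and state curvature $L\ge1$, methods making at most about $\exp(N/16)$ queries to the cost have minimax regret of order $N\min\{\sqrt{LT},T^{2/3}\}$. Unlimited queries give $O(N\sqrt T)$ (Theorem 5.2).

Section II states the problem. Section III gives the algorithm and the separation theorem, Section IV treats networks, and Section V gives the lower bounds. Section VI discusses limitations. The longer proofs are in the Appendix.

## II. Problem Formulation

The input $u$ ranges over a compact set $U\subset\mathbb R^m$. The state and the unknown parameter are divided into finitely many blocks,

$$x^e=\phi_e^\top(u)\theta^e,\qquad \theta^e\in\mathbb R^{s_e},\quad e\in\mathcal E .$$

Each $x^e$ may be a vector. With $\phi=\operatorname{diag}(\phi_e)$ and $s=\sum_es_e$, this reads $x=\phi^\top(u)\theta$. A single block gives the regression model of [1]. In Section IV the blocks are links.

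The functions $f$ and $\phi$ are known and continuous. Put

$$J(u,\vartheta)=f(u,\phi^\top(u)\vartheta),\qquad J^*=\min_{u\in U}J(u,\theta),\qquad \Delta(u)=J(u,\theta)-J^* .$$

We call $\min_{u\in U}J(u,\vartheta)$ the *nominal problem* at $\vartheta$. At time $k$ an input $v_k\in U$ is applied, and $x_k=\phi^\top(v_k)\theta+d_k$ is measured. The regret is

$$R_T=\sum_{k=1}^T\Delta(v_k).$$

The parameter $\theta$ is fixed, and expectations are over the noise and the dithers. Inequalities between symmetric matrices are in the semidefinite order, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes universal constants.

*Assumption 2.1:* For every $u\in U$, the function $f(u,\cdot)$ has an $L$-Lipschitz gradient, and $\|\nabla_{x^e}f(u,\phi^\top(u)\theta)\|\le\ell$ for every $e$.

The bound $\ell$ is imposed only at true states, so quadratic costs are allowed.

*Definition 2.1:* Write $X\preceq\mathcal N(0,A)$ if $\mathbb Eg(X)\le\mathbb Eg(A^{1/2}\xi)$ for every convex $g$ of polynomial growth, where $\xi$ is standard Gaussian.

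This convex order has two elementary properties, which also hold conditionally.

- **(P1)** If $X\preceq\mathcal N(0,A)$, then $\mathbb EX=0$, $HX\preceq\mathcal N(0,HAH^\top)$ for any matrix $H$, and $X\preceq\mathcal N(0,A')$ for $A'\ge A$. These follow by taking $g$ linear, by composing $g$ with $H$, and by Jensen's inequality.
- **(P2)** If each $X_j$ satisfies $X_j\preceq\mathcal N(0,A_j)$ given its past, with fixed matrices $A_j$, then $\sum X_j\preceq\mathcal N(0,\sum A_j)$. To see this, replace the summands by Gaussians from last to first, noting that $y\mapsto\mathbb Eg(y+A^{1/2}\xi)$ is again convex and of polynomial growth.

*Assumption 2.2:* For a known $\sigma>0$, $d_k\preceq\mathcal N(0,\sigma^2I)$ given everything that precedes the $k$th measurement, including $v_k$.

This covers white Gaussian noise with covariance at most $\sigma^2I$. It also covers conditionally independent zero-mean components bounded by $a$, with $\sigma=a\sqrt{\pi/2}$. Indeed, each such component is dominated in the convex order by $a\operatorname{sign}\xi=\mathbb E[\sigma\xi\mid\operatorname{sign}\xi]$.

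## III. Adaptive Optimization with a Nominal Solver

No excitation condition is imposed on the computed inputs. We need only a fixed list of inputs that identifies the plant.

*Assumption 3.1:* Base inputs $b_1,\dots,b_p\in U$ are given such that, for some $\kappa\le1$,

$$G=\sum_{j=1}^p\phi(b_j)\phi^\top(b_j)>0,\qquad \phi(u)\phi^\top(u)\le\kappa G\quad\text{for all }u\in U .$$

Let $D=\sum_j\Delta(b_j)$. Repeating the list $K$ times changes $(\kappa,D)$ into $(\kappa/K,KD)$, so any list with $G>0$ qualifies after enough repetitions. Write $\|z\|_G^2=z^\top Gz$, and use the same notation within a block. Let $W_t=t(t+1)/2$.

---

**Algorithm 1** Replay with Parameter Dither

**Initialization**: $\Sigma_0=4G^{-1}$.

**Update flows**: In round $t=1,2,\dots$:

- *Replay.* Apply each base input $\lceil\sqrt t\rceil$ times and each $u_r$, $r<t$, exactly $r$ times. Let $I_t$ be the set of these time instants, and put
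$$G_t=\lceil\sqrt t\rceil G+\sum_{r<t}r\,\phi(u_r)\phi^\top(u_r),\qquad P_t=G_t^{-1}. \tag{1a}$$
- *Estimate from this round alone.*
$$\hat\theta_t=P_t\sum_{k\in I_t}\phi(v_k)x_k. \tag{1b}$$
- *Average and dither.* With a fresh standard Gaussian $\xi_t\in\mathbb R^s$,
$$\Sigma_t=\Sigma_{t-1}+t^2P_t,\qquad \theta_t=\frac1{W_t}\Big(\sum_{r\le t}r\hat\theta_r+\sigma\Sigma_t^{1/2}\xi_t\Big). \tag{1c}$$
- *Cyber update.* Compute an approximate solution $u_t\in U$ of the nominal problem at $\theta_t$. Denote its error by
$$\varepsilon_t=J(u_t,\theta_t)-\min_{u\in U}J(u,\theta_t). \tag{1d}$$

---

*Remark 3.1:* The inputs of a round are fixed before its noise occurs, and the averaging weights are deterministic. Hence $\theta_t$ is exactly unbiased, which pooled LS under feedback generally is not. The algorithm does not use $T$, $\ell$ or $L$.

*Remark 3.2:* All matrices in (1) are block diagonal. Steps (1a)–(1c) therefore run separately in each block, with independent dithers.

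### A. Convergence analysis of $\theta_t$

Let $\mathcal H_t$ be the history through the end of round $t$. Define

$$\zeta_t=\hat\theta_t-\theta,\qquad S_t=\sum_{r\le t}r\zeta_r,\qquad Z_t=\sigma\Sigma_t^{1/2}\xi_t ,$$

so that $W_t(\theta_t-\theta)=S_t+Z_t$. The matrices $P_t$ and $\Sigma_t$ are $\mathcal H_{t-1}$-measurable.

*Theorem 3.1:* Under Assumptions 2.2 and 3.1,

$$\zeta_t\preceq\mathcal N(0,\sigma^2P_t)\quad\text{given }\mathcal H_{t-1}, \tag{2}$$

$$\theta_t-\theta\preceq\mathcal N(0,24\sigma^2t^{-3/2}G^{-1}). \tag{3}$$

In particular, $\mathbb E\theta_t=\theta$, $\mathbb E\|\theta_t^e-\theta^e\|_G^4\le C\sigma^4s_e^2t^{-3}$, and $\theta_t\to\theta$ w.p.1.

*Proof:* We have $\zeta_t=\sum_{k\in I_t}P_t\phi(v_k)d_k$, with $\mathcal H_{t-1}$-measurable coefficients. Since $P_tG_tP_t=P_t$, (P1) and (P2) give (2). Next, $P_r\le r^{-1/2}G^{-1}$, so the same properties give

$$S_t+Z_t\preceq\mathcal N\Big(0,\ \sigma^2\Big(4+2\sum_{r\le t}r^{3/2}\Big)G^{-1}\Big).$$

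Now $4+2\sum_{r\le t}r^{3/2}\le6t^{5/2}$ and $W_t^2\ge t^4/4$, which proves (3). The moment statements follow from (3). The fourth moments are summable in $t$, which gives convergence w.p.1. ■

### B. Performance analysis of $u_t$

The next theorem separates identification from optimization. The solver enters only through its error.

*Theorem 3.2:* Let Assumptions 2.1, 2.2 and 3.1 hold, and suppose that $\mathbb E\varepsilon_t\le\varepsilon t^{-5/2}$ for all $t$. Then for every $t\ge1$,

$$\sum_{r\le t}r\,\mathbb E\Delta(u_r)\le(16\sigma\ell s+24\sigma^2L\kappa s+2\varepsilon)\sqrt t+45\sigma\ell\,t^{1/4}\log(t+1)\sum_es_e^{3/2}. \tag{4}$$

For every $T\ge1$, Algorithm 1 solves at most $4T^{1/3}$ nominal problems by time $T$, and

$$\mathbb ER_T\le C\big(D+\sigma\ell s+\sigma^2L\kappa s+\varepsilon\big)\sqrt T+C\sigma\ell\,T^{5/12}\log(2T)\sum_es_e^{3/2}. \tag{5}$$

See the Appendix for the proof.

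*Remark 3.3:* After a quadratic correction, the optimal value is concave in the parameter. An unbiased error therefore lowers it on average. This takes the place of optimism, and it needs no coordination among the blocks. The dither is sized so that the new estimation noise, together with most of the new dither, is dominated by the previous dither. Only the small remaining part is charged to the regret, and only through its effect at the input $u_t$ that is about to be replayed.

## IV. Strictly Distributed Adaptive Optimization

Let $(\mathcal V,\mathcal E)$ be a graph with $N$ nodes, and let $U=\prod_iU_i$. For a link $e=\{i,j\}$ write $u^e=(u^i,u^j)$. Following [1, Remark 3.2], suppose that

$$x^e=\phi_e^\top(u^e)\theta^e,\qquad f(u,x)=\sum_{i\in\mathcal V}f_i(u^i)+\sum_{e\in\mathcal E}f_e(u^e,x^e).$$

Put $J_e(u^e,\vartheta^e)=f_e(u^e,\phi_e^\top(u^e)\vartheta^e)$. Assumption 2.1 holds for $f$ whenever it holds for each $f_e$, with the same constants.

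*Assumption 4.1:*

(a) Degrees are at most $q$, and $s_e\le\bar s$. Each $U_i$ is compact and convex, with diameter at most $h$. Each $f_i$ is continuous and convex. The functions $f_i$ and $J_e(\cdot,\theta^e)$ vary by at most $\omega$ over $U$.

(b) Each link has a known closed convex set $\Theta^e\supset\{\vartheta^e:\|\vartheta^e-\theta^e\|_G\le\rho\}$, where $\rho>0$. For every $\vartheta\in\prod_e\Theta^e$, the function $u\mapsto\sum_eJ_e(u^e,\vartheta^e)$ is convex on $\mathbb R^m$ and has an $M$-Lipschitz gradient, where $M>0$.

The nodes share a clock and know $\sigma$, $M$ and their own base inputs. Each link is measured by one of its endpoints.

### A. The algorithm and its regret

---

**Algorithm 2** Strictly Distributed Form

**Update flows**: In round $t=1,2,\dots$:

- *Replay and estimate.* Each node replays its own inputs, which takes $n_t=|I_t|$ steps. The measuring endpoint of link $e$ computes $\theta_t^e$ by (1a)–(1c). It projects $\theta_t^e$ onto $\Theta^e$ in the norm $\|\cdot\|_G$, and sends the result $\check\theta_t^e$ to the other endpoint.
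- *Cyber update.* The same $n_t$ inputs are applied again, and these measurements are ignored. Start from $z_0=y_1=b_1$ and $\alpha_1=1$. In the $j$th of these steps, node $i$ sends $y_j^i$ to its neighbors and computes
$$z_j^i=\arg\min_{z\in U_i}\Big\{f_i(z)+\sum_{e\ni i}\langle\nabla_{u^i}J_e(y_j^e,\check\theta_t^e),z\rangle+\frac M2\|z-y_j^i\|^2\Big\}, \tag{6a}$$
$$\alpha_{j+1}=\frac{1+\sqrt{1+4\alpha_j^2}}2,\qquad y_{j+1}^i=z_j^i+\frac{\alpha_j-1}{\alpha_{j+1}}(z_j^i-z_{j-1}^i). \tag{6b}$$
It then stores $u_t^i=z_{n_t}^i$.

---

Recursion (6) is the accelerated proximal gradient method of [18]. In each time step a node sends one local input vector to each neighbor, and once per round each link carries one local parameter vector. A node stores $O(T^{1/3})$ of its own inputs. No shared randomness is used, and no network-wide quantity is computed.

*Theorem 4.1:* Under Assumptions 2.1, 2.2, 3.1 and 4.1, Algorithm 2 satisfies $\theta_t\to\theta$ w.p.1 and

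$$\mathbb ER_T\le C_0N\sqrt T\qquad\text{for all }T\ge1,$$

where $C_0$ depends only on $q,\bar s,p,h,\omega,\ell,L,M,\rho$ and $\sigma$.

See the Appendix for the proof.

*Remark 4.1:* The bound involves neither the diameter nor a spectral gap of the graph. The comparison is with the global optimum, even when the network is so large that no node has heard from most of the others by time $T$.

### B. Verification of the assumptions

The constants $M$ and $p$ can be chosen independently of $N$. If each $J_e(\cdot,\vartheta^e)$ has an $M_0$-Lipschitz gradient, then $M=qM_0$ works. For $p$ we have the following construction, carried out once before operation.

*Proposition 4.1:* Suppose that each link $e=\{i,j\}$ has $\bar p$ points of $U_i\times U_j$ whose information matrix $\Gamma_e=\sum\phi_e\phi_e^\top$ is positive definite and satisfies $\phi_e\phi_e^\top\le\Gamma_e$ on $U_i\times U_j$. Then Assumption 3.1 holds with $\kappa=1$, $p=(2q-1)\bar p$ and $G^e\ge\Gamma_e$.

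*Proof:* Color the links greedily with $2q-1$ colors so that adjacent links differ. Links of one color share no node, so their $\bar p$ points can be applied simultaneously. Doing so for every color gives $G^e\ge\Gamma_e$. ■

*Example 1:* Let $U_i=[-1,1]$ and $x^e=\theta^e_1u^i+\theta^e_2u^j+\theta^e_3$. The four corners of the square give $\Gamma_e=4I\ge\phi_e\phi_e^\top$. Let each $f_e$ be jointly convex with a Lipschitz gradient, and let $\Theta^e$ be a ball with $\theta^e$ in its interior. If these data and the convex node costs obey uniform bounds, then $C_0$ is independent of $N$. The costs $f_e=x^e$, $(x^e)^2$ and $\max\{|x^e|-1,0\}^2$ are all covered. None of them need make $J$ strongly convex.

## V. Fundamental Limitations

The first bound is the standard hypercube argument [20, Ch. 24], placed on a given graph. See also [4].

*Theorem 5.1:* Take any graph with $N$ nodes, none of them isolated. In Example 1, let $f=\ell\sum_ex^e$ and let the $d_k$ be i.i.d. $\mathcal N(0,\sigma^2I)$. For every $T$ and every algorithm, centralized or not, some $\theta$ with entries bounded by $\sigma$ gives

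$$\mathbb ER_T\ge\tfrac14\sigma\ell N\sqrt T .$$

Thus the order in Theorem 4.1 and the term $\sigma\ell s\sqrt T$ in (5) cannot be improved.

We next examine the role of smoothness, which bears on the nonsmooth extension suggested in [1]. Let $U=\{0\}\cup\{-1,1\}^N$, let $x^i=\theta^iu^i$, and let the $d_k$ be i.i.d. $\mathcal N(0,I)$. For $1\le L\le\infty$, let $\mathcal C_L$ consist of the pairs $(f,\theta)$ such that

- $\Delta(u)\le4N$ and $|f(u,x)-f(u,x')|\le\|x-x'\|_1$ for all $u,x,x'$;
- if $L<\infty$, each $f(u,\cdot)$ has an $L$-Lipschitz gradient.

A *$Q$-query method* knows $N$, $L$ and $T$, and reaches $f$ through at most $Q$ queries. A query returns either a value $f(u,x)$ or an exact solution of the nominal problem at a chosen $\vartheta$. Let $\mathcal R_T(L,Q)$ be the minimax expected regret of such methods over $\mathcal C_L$.

*Theorem 5.2:* Let $N\ge45$ and $4T^{1/3}\le Q\le\exp(N/16)-T$. Then

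$$\tfrac1{64}N\min\{\sqrt{LT},T^{2/3}\}\le\mathcal R_T(L,Q)\le CN\min\{\sqrt{LT},T^{2/3}\},$$

whereas $\mathcal R_T(L,\infty)\le16N\sqrt T$.

Both theorems are proved in the Appendix.

*Remark 5.1:* The curvature term in (5) is therefore a computational cost, and for merely Lipschitz costs the separation theorem fails. The hard costs are convex in the state, but they are not convex network costs. Theorem 5.2 does not rule out a method that exploits the structure of a nonsmooth convex network.

## VI. Concluding Remarks

On smooth convex networks of bounded degree, the conflict between identification and optimization costs order $\sqrt T$ per node in the worst case. Neither the absence of strong convexity nor the restriction to neighbor communication changes this order.

Our hypotheses are stronger than those of [1] in some respects. Inputs lie in a compact set, the noise is Gaussian-dominated, and Theorem 4.1 requires convexity on a neighborhood of $\theta$. The regret bounds hold in expectation. The applied input need not converge, because the base inputs recur with vanishing frequency. Convex link costs that are nonsmooth in the state, and plants that are nonlinear in $\theta$, remain open.

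## VII. Appendix

### Proof of Theorem 3.2

*Step 1: A convex potential.* For $z\in\mathbb R^s$ define

$$F(u,z)=J^*-J(u,\theta+z)+\frac{L\kappa}2\|z\|_G^2,\qquad g(z)=\max_{u\in U}F(u,z).$$

The function $\frac L2\|x\|^2-f(u,x)$ is convex in $x$, and $\phi\phi^\top\le\kappa G$. Hence each $F(u,\cdot)$ is convex, and so is $g$. Both grow at most quadratically, so all expectations below are finite. By construction,

$$g(0)=0,\qquad g(\theta_t-\theta)=F(u_t,\theta_t-\theta)+\varepsilon_t .$$

Expanding $f(u,\cdot)$ about the true state gives

$$F(u,z)\le-\Delta(u)+\ell\sum_e\|\phi_e^\top(u)z^e\|+L\kappa\|z\|_G^2. \tag{7}$$

Let $V_0=0$ and $V_t=W_t\,\mathbb Eg(\theta_t-\theta)$. Since $\mathbb E\theta_t=\theta$, Jensen's inequality gives $V_t\ge0$.

*Step 2: One round.* The matrices $P_t$ decrease, so $\Sigma_t\ge(4+\sum_{r\le t}r^2)P_t$. The scalar factor is at least $t^3/3$. It is also at least $2t^2$: this follows from the first bound for $t\ge6$, and by inspection for $t\le5$. Hence

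$$\Sigma_t^{-1}\le\min\Big\{\frac3{t^3},\frac1{2t^2}\Big\}P_t^{-1}. \tag{8}$$

Put $\eta_1=\theta_1-\theta$, and $\eta_t=2tP_t\Sigma_t^{-1}Z_t$ for $t\ge2$. We claim that

$$V_t\le V_{t-1}+t\,\mathbb EF(u_t,\eta_t)+W_t\,\mathbb E\varepsilon_t. \tag{9}$$

For $t=1$ this is an equality. For $t\ge2$, set

$$Y_t=\frac{S_{t-1}+t\zeta_t+Z_t-t\eta_t}{W_{t-1}} .$$

Then $W_t(\theta_t-\theta)=W_{t-1}Y_t+t\eta_t$ and $W_t=W_{t-1}+t$. Convexity of $F(u_t,\cdot)$ gives, on every sample path,

$$W_t\,g(\theta_t-\theta)\le W_{t-1}\,g(Y_t)+tF(u_t,\eta_t)+W_t\varepsilon_t. \tag{10}$$

Given $\mathcal H_{t-1}$ and $\zeta_t$, the vector $Z_t-t\eta_t=(I-2t^2P_t\Sigma_t^{-1})Z_t$ is centered Gaussian. By (8), its covariance satisfies

$$\sigma^2\big(\Sigma_t-4t^2P_t+4t^4P_t\Sigma_t^{-1}P_t\big)\le\sigma^2(\Sigma_t-2t^2P_t).$$

By (2), (P1), (P2) and $\Sigma_t-t^2P_t=\Sigma_{t-1}$,

$$t\zeta_t+Z_t-t\eta_t\preceq\mathcal N(0,\sigma^2\Sigma_{t-1})\quad\text{given }\mathcal H_{t-1}.$$

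Therefore, with $\xi'$ an independent standard Gaussian,

$$\mathbb Eg(Y_t)\le\mathbb Eg\Big(\frac{S_{t-1}+\sigma\Sigma_{t-1}^{1/2}\xi'}{W_{t-1}}\Big)=\mathbb Eg(\theta_{t-1}-\theta).$$

The equality holds because $\xi_{t-1}$ is also independent of $(S_{t-1},\Sigma_{t-1})$. Taking expectations in (10) proves (9).

Summing (9), and using $V_t\ge0$, (7) and $W_r\le r^2$, we obtain

$$\sum_{r\le t}r\,\mathbb E\Delta(u_r)\le\ell\sum_e\sum_{r\le t}r\,\mathbb E\|\phi_e^\top(u_r)\eta_r^e\|+L\kappa\sum_{r\le t}r\,\mathbb E\|\eta_r\|_G^2+2\varepsilon\sqrt t. \tag{11}$$

*Step 3: The quadratic terms.* Since $\Sigma_1=5G^{-1}$, we have $\eta_1\preceq\mathcal N(0,6\sigma^2G^{-1})$. For $r\ge2$, (8) bounds the conditional covariance of $\eta_r$:

$$4\sigma^2r^2P_r\Sigma_r^{-1}P_r\le12\sigma^2r^{-1}P_r\le12\sigma^2r^{-3/2}G^{-1}.$$

Consequently,

$$\sum_{r\le t}r\,\mathbb E\|\eta_r\|_G^2\le24\sigma^2s\sqrt t. \tag{12}$$

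*Step 4: The linear terms.* Fix a block $e$. In this step all matrices and vectors are restricted to that block, and $\phi_r=\phi_e(u_r)$. The term $r=1$ is at most $\mathbb E\|\eta_1\|_G\le\sigma\sqrt{6s_e}\le3\sigma s_e$. Define

$$\lambda_r=r\,\lambda_{\max}(\phi_r^\top P_r\phi_r),\qquad \pi_r=\operatorname{tr}(\Sigma_r^{-1}P_r).$$

Then $\lambda_r\le\sqrt r$ by Assumption 3.1, and $\pi_r\le3s_e/r^3$ by (8). Since $G_{r+1}\ge G_r+r\phi_r\phi_r^\top$, the matrix inversion lemma gives

$$P_r-P_{r+1}\ge\frac r{1+\lambda_r}P_r\phi_r\phi_r^\top P_r .$$

Take the trace against $\Sigma_r^{-1}$ and use $\Sigma_{r+1}^{-1}\le\Sigma_r^{-1}$. This yields

$$r\operatorname{tr}(\phi_r^\top P_r\Sigma_r^{-1}P_r\phi_r)\le(1+\lambda_r)(\pi_r-\pi_{r+1}).$$

For $r\ge2$ we have $\eta_r=2\sigma rP_r\Sigma_r^{-1/2}\xi_r$. Hence, on every sample path,

$$r\|\phi_r^\top\eta_r\|\le2\sigma\Big[r^{7/2}(\pi_r-\pi_{r+1})\Big]^{1/2}\Big[\frac{1+\lambda_r}{\sqrt r}\|\xi_r\|^2\Big]^{1/2}. \tag{13}$$

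For the first bracket, summation by parts gives

$$\sum_{r\le t}r^{7/2}(\pi_r-\pi_{r+1})\le\frac72\sum_{r\le t}r^{5/2}\pi_r\le21s_e\sqrt t. \tag{14}$$

For the second, note that $\lambda_r/\sqrt r\le\min\{1,\lambda_r\}\le2\log(1+\lambda_r)$. Also $\det G_{r+1}\ge(1+\lambda_r)\det G_r$, $G_1=G$ and $G_{t+1}\le(t+1)^2G$. Thus

$$\sum_{r\le t}\frac{\lambda_r}{\sqrt r}\le4s_e\log(t+1).$$

From $\mathbb E\exp(\|\xi_r\|^2/4)=2^{s_e/2}$ and Jensen's inequality,

$$\mathbb E\max_{r\le t}\|\xi_r\|^2\le4\log(2^{s_e/2}t)\le6s_e\log(t+1).$$

Together these give

$$\mathbb E\sum_{r\le t}\frac{1+\lambda_r}{\sqrt r}\|\xi_r\|^2\le2s_e\sqrt t+24s_e^2\log^2(t+1). \tag{15}$$

Apply the Cauchy–Schwarz inequality to (13), use (14) and (15), and add the term $r=1$:

$$\sum_{r\le t}r\,\mathbb E\|\phi_r^\top\eta_r\|\le16\sigma s_e\sqrt t+45\sigma s_e^{3/2}t^{1/4}\log(t+1).$$

With (11) and (12), this proves (4).

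*Step 5: The regret.* Round $t$ has deterministic length

$$n_t=p\lceil\sqrt t\rceil+t(t-1)/2\ge t^2/3 .$$

If time $T$ lies in round $B$, then $T\ge(B-1)^3/9$, so $B\le4T^{1/3}$. Since $\Delta\ge0$,

$$R_T\le B\Big(2\sqrt B\,D+\sum_{r\le B}r\Delta(u_r)\Big). \tag{16}$$

Inserting (4) gives (5). ■

### Proof of Theorem 4.1

We use the following result ([18]; in this form, [19, Theorem 10.34]). Let $\Phi$ be the sum of a convex function with $M$-Lipschitz gradient and a proper closed convex function, and let $z^*$ minimize $\Phi$. Then the accelerated proximal gradient iterates with step $1/M$ satisfy

$$\Phi(z_j)-\Phi(z^*)\le\frac{2M\|z_0-z^*\|^2}{(j+1)^2}.$$

Recursion (6) is this method for $J(\cdot,\check\theta_t)$ on $U$, because the proximal step separates over the nodes. Since $\|z_0-z^*\|^2\le Nh^2$ and $n_t\ge t^2/3$, the error (1d) satisfies

$$\varepsilon_t\le18Mh^2Nt^{-4}+2\sum_e\max_{u\in U}\big|J_e(u^e,\theta_t^e)-J_e(u^e,\check\theta_t^e)\big|. \tag{17}$$

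Let $a_e=\|\theta_t^e-\theta^e\|_G$. If $a_e\le\rho$, then $\check\theta_t^e=\theta_t^e$ and the summand vanishes.

Suppose $a_e>\rho$. Projection onto a convex set containing $\theta^e$ gives $\|\check\theta_t^e-\theta^e\|_G\le a_e$ and $\|\check\theta_t^e-\theta_t^e\|_G\le a_e$. By Assumption 3.1, the segment joining the two predicted link states has length at most $a_e$ and lies within $a_e$ of the true state. By Assumption 2.1, the summand is at most

$$(\ell+La_e)a_e\le(\ell\rho^{-3}+L\rho^{-2})a_e^4 .$$

The second pass of each round does not enter (1a)–(1c). So Theorem 3.1 and Steps 1–4 above apply unchanged. By (17) and the fourth-moment bound in Theorem 3.1, $\mathbb E\varepsilon_t\le\varepsilon t^{-5/2}$ with

$$\varepsilon=18Mh^2N+C\sigma^4\bar s^2(\ell\rho^{-3}+L\rho^{-2})|\mathcal E| .$$

The second pass at most doubles the right side of (16), so (5) holds with a doubled constant. Finally,

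$$|\mathcal E|\le qN/2,\qquad D\le p\,\omega(N+|\mathcal E|),\qquad s\le\sum_es_e^{3/2}\le\bar s^{3/2}|\mathcal E| ,$$

and $T^{5/12}\log(2T)\le C\sqrt T$. The claimed bound follows. ■

### Proof of Theorem 5.1

Let $\delta=\sigma/(2\sqrt T)$ and $\tau\in\{-1,1\}^N$. For each node $i$ choose one incident link, and set the coefficient of $u^i$ in that link to $\delta\tau_i$. Set all other coefficients to zero. Then

$$\Delta(v)=\ell\delta\sum_i(1+\tau_iv^i).$$

Flipping $\tau_i$ shifts one measured coordinate by at most $2\delta$ per step. The Kullback–Leibler divergence between the two laws of the run is thus at most $2T\delta^2/\sigma^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so the two values of $\mathbb Ev_k^i$ differ by at most $1$.

Averaging over $\tau$ gives $\mathbb E(1+\tau_iv_k^i)\ge1/2$. The average regret is therefore at least $\ell\delta NT/2=\sigma\ell N\sqrt T/4$. ■

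### Proof of Theorem 5.2

*Upper bound.* For $L<\infty$, take as base list $\lceil\sqrt L\rceil$ copies of $\mathbf 1=(1,\dots,1)$. Then $\kappa\le L^{-1/2}$, $D\le8N\sqrt L$ and $\sigma=\ell=s_e=1$. Theorem 3.2 gives regret at most $CN\sqrt{LT}$ with at most $4T^{1/3}$ queries.

For any $L$, one may instead apply $\mathbf 1$ for $n=\lceil T^{2/3}\rceil$ steps, and then keep the nominal solution at the sample mean $\hat\theta$. Its gap is at most $2\|\hat\theta-\theta\|_1$. The expected regret is at most $4Nn+2NT/\sqrt n\le10NT^{2/3}$.

*Lower bound.* The classes increase with $L$, so we may assume $L\le T^{1/3}$. Put

$$\delta=(LT)^{-1/4},\qquad \psi(y)=\int_0^{|y|}\min\{Lr,1\}\,dr,\qquad \gamma=L\delta^2/8 .$$

Then $L\delta\le1$ and $\psi(\delta)=4\gamma$. For $\tau$ uniform on $\{-1,1\}^N$, let $\theta=\delta\tau$ and

$$f_\tau(u,x)=c_\tau(u)+\sum_i\psi(x^i-\delta|u^i|),$$

where $c_\tau(0)=0$, $c_\tau(\tau)=-\gamma N$, and $c_\tau(u)=N$ otherwise. The optimum is $u=\tau$. We have $\Delta(0)=\gamma N$, and $N\le\Delta(u)\le4N$ at the remaining inputs. Thus $(f_\tau,\theta)\in\mathcal C_L$.

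Call $y\in\mathbb R^N$ a *hit* if $\langle\operatorname{sign}y,\tau\rangle\ge N/2$, with $\operatorname{sign}0=1$. If $\vartheta$ is not a hit, more than $N/4$ indices satisfy $\vartheta^i\tau_i\le0$. Each contributes at least $4\gamma$ to the sum in $J(\tau,\vartheta)$. Hence $J(\tau,\vartheta)>0=J(0,\vartheta)$, and the solver returns $0$. If $u$ is not a hit, then $u\ne\tau$, and a value query at $u$ does not involve the exceptional entry of $c_\tau$.

Consider a reference run in which the solver always returns $0$, and value queries are answered as if $c_\tau(\tau)=N$. Let $n=\lfloor1/(32\delta^2)\rfloor$. Stop this run when it selects its $(n+1)$th nonzero input, before the measurement, or at time $T$ if that comes first. Let $A$ be the event that some queried $\vartheta$, queried $u$, or selected input is a hit.

Let $\mathbb P$ be the joint law of $\tau$ and the stopped run. Let $\mathbb P_0$ be their joint law when the measurements are pure noise. Only nonzero inputs distinguish the two, so

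$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le nN\delta^2/2\le N/64 .$$

Under $\mathbb P_0$ the run is independent of $\tau$. Hoeffding's inequality gives

$$\mathbb P_0(A)\le(Q+T)\exp(-N/8)\le\exp(-N/16).$$

By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(A)\log(1/\mathbb P_0(A))-\log2$. Therefore $\mathbb P(A)\le1/4+16(\log2)/N\le1/2$.

Outside $A$, the real run agrees with the reference run until it stops, and $\tau$ is not applied during that period. If $n+1$ nonzero inputs were selected, the regret is at least $N(n+1)\ge N\sqrt{LT}/32$. Otherwise it is at least $\gamma NT=N\sqrt{LT}/8$. Hence the average expected regret is at least $N\sqrt{LT}/64$.

*Unlimited queries.* Each nonzero input yields an independent sample $(v_k^ix_k^i)_i\sim\mathcal N(\theta,I)$. Let $\hat\theta_n$ be the mean of the first $n$ samples, and let $\beta_n=2N/\sqrt n$. Apply $\mathbf 1$ first. Afterwards, with $n$ samples in hand, apply a minimizer of

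$$J(u,\hat\theta_n)-\beta_n1_{\{u\ne0\}},$$

found by exhaustive evaluation.

By Gaussian concentration, $\|\hat\theta_n-\theta\|_1\le\beta_n$ for all $n\le T$, except with probability at most $T\exp(-N/2)\le1/T$. On this event the chosen input satisfies $\Delta(v)\le2\beta_n1_{\{v\ne0\}}$, and each nonzero input increases $n$. The first step and the exceptional event each contribute at most $4N$. Thus

$$\mathbb ER_T\le8N+2\sum_{n\le T}\beta_n\le16N\sqrt T .\qquad ■$$
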